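\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\T}{^\mathrm{T}}
\newcommand{\ph}[1]{\mathsf{#1}}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}
\title{Optimal phase sequences in cellular growth and storage with a shared enzyme pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider metabolic networks that allocate one enzyme pool so as to maximize their biomass integral.
Waldherr and Lindhorst gave optimality conditions for six growth patterns in a network with two pathways.
Here the stoichiometry and the polyhedral state constraints are arbitrary.
We prove that the optimal biomass trajectory is unique and consists of at most $n(n+1)/2$ exponential or linear phases, possibly followed by a stationary phase, where $n$ counts the distinct growth rate pairs of the network's modes.
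The bound is independent of the horizon and the initial state, and needs no genericity assumption.
For networks that do not reuse their products, the possible phase sequences are exactly the non-crossing words, and the sharp bound is $2n-1$.
Finally, the two-pathway problem is solved for all parameter values.
It has exactly eight optimal patterns, separated by closed-form thresholds.
In the two new ones, the cell returns from storage to enzyme production before the nutrient runs out.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A growing microorganism has to decide how much of its catalytic capacity goes into new enzymes and how much into compounds that add mass without adding capacity.
Optimization-based models describe such decisions by maximizing a measure of growth under stoichiometric and capacity constraints.
Their predictions are easiest to interpret when the form of the optimum is known in advance.

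At steady state, this form is well understood.
\cite{Mueller2014} and \cite{Wortel2014} showed that a flux is maximized under a total enzyme budget by an elementary flux mode.
Dynamic problems can be much less regular, and even a small self-replicator model can have singular and chattering optimal controls \citep{Giordano2016}.
Larger networks are usually treated numerically, for example with dynamic enzyme-cost flux balance analysis (deFBA), introduced by \cite{Waldherr2015}.

The closest work to this paper is the analysis of a minimal deFBA model by \cite{WL2017}.
In their network, one enzyme produces either itself, giving exponential growth ($\ph{E}$), or a storage compound, giving linear growth ($\ph{L}$).
Growth becomes stationary ($\ph{S}$) when the nutrient is exhausted.
They proposed the six candidates $\ph{E}$, $\ph{L}$, $\ph{EL}$, $\ph{LS}$, $\ph{ES}$, $\ph{ELS}$ and derived conditions for their optimality.
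Their condition for $\ph{ES}$ is only sufficient, singular arcs are not excluded, and it is left open whether the list is complete.
\cite{Lindhorst2016} and \cite{Lindhorst2018} used comparisons of linear and exponential growth to select prediction horizons for general deFBA models.
These comparisons assume unlimited nutrients and prescribe the form of the trajectories.

The aim of this paper is to determine the form of all optimal solutions, for any network with one enzyme pool.
The main result, Proposition~\ref{prop:main}, gives uniqueness of the growth curve and an explicit bound on its number of phases.
It allows for several nutrients, reuse of by-products, remobilization of storage, and constraints on the biomass composition.
For networks without reuse, Propositions~\ref{prop:noncrossing} and~\ref{prop:realization} identify exactly which phase sequences can be optimal.
Propositions~\ref{prop:short} and~\ref{prop:long} then solve the problem of \cite{WL2017} completely.
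They show that whenever storage is faster but more expensive than enzyme production, there is an interval of horizons on which none of the six earlier candidates is optimal.

\section{Model}
\label{sec:model}

Let $x$ collect the amounts of the accumulating species, one of which is the enzyme $x_E$.
Let $u$ be the vector of fluxes per unit of enzyme, $S$ the stoichiometric matrix, and $b$ the vector of biomass weights.
We study the problem
\begin{equation}
\label{eq:problem}
\begin{aligned}
\max_{u(\cdot)} &\ \int_0^T b\T x(t)\,dt \\
\textnormal{s.t. } &\ \dot x = S u\, x_E, \qquad u \in \Omega, \\
&\ x(0) = x_0, \qquad Cx \geq h.
\end{aligned}
\end{equation}
Controls are measurable, and are identified if they agree almost everywhere (a.e.).
The standing assumptions are that $\Omega$ is a bounded polytope containing $0$, that $Cx_0 \geq h$, and that $x_E(0) > 0$.

In a deFBA model with one enzyme pool, $\Omega$ is defined by the balances of the internal metabolites, the irreversibility conditions, and the capacity constraint $\sum_j |u_j|/k_{\mathrm{cat},j} \leq 1$.
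The inequalities $Cx \geq h$ express non-negativity of the amounts and any composition requirements.

A flux $u$ produces enzyme and biomass at the specific rates
\begin{equation*}
k(u) = (Su)_E, \qquad \beta(u) = b\T S u.
\end{equation*}
We call $\rho(u) = (k(u),\beta(u))$ its \emph{rate pair}.
While the rate pair is constant, $x_E$ is proportional to $e^{kt}$ and $b\T\dot x = \beta x_E$.
Growth is then exponential if $k \neq 0$ and linear if $k = 0$.

For a set $J$ of rows of $C$, the fluxes that keep these constraints active form the polytope
\begin{equation*}
\Omega_J = \{u \in \Omega : C_J S u = 0\}.
\end{equation*}
A \emph{mode} is a vertex of some $\Omega_J$, including $\Omega_\emptyset = \Omega$.
Let $Q$ be the set of non-zero rate pairs of modes, and let $n = |Q|$.
This number does not depend on $T$, $x_0$ or $h$.

The network is \emph{without reuse} if, for each row $j$, either $C_jSu \geq 0$ on $\Omega$ or $C_jSu \leq 0$ on $\Omega$.
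For the constraints $x \geq 0$, this means that no species can be both produced and consumed.
Every $\Omega_J$ is then a face of $\Omega$, so the modes are the vertices of $\Omega$.

The \emph{storage network} of \cite{WL2017} has the state $x = (x_N,x_M,x_E)\T$ of nutrient, storage compound and enzyme.
It is given by
\begin{equation}
\label{eq:storage}
\begin{gathered}
\dot x_M = u_M x_E, \qquad \dot x_E = u_E x_E, \\
\dot x_N = -(a_M b_M u_M + a_E b_E u_E)\,x_E, \\
x \geq 0, \qquad u \geq 0, \qquad \frac{u_M}{k_M} + \frac{u_E}{k_E} \leq 1,
\end{gathered}
\end{equation}
with $b\T = (0,b_M,b_E)$, positive parameters, and $x_N(0) > 0$.
It is a network without reuse, with $n = 2$.

\section{Background in optimal control}
\label{sec:background}

Let $K = \max_\Omega |k|$.
Every feasible trajectory satisfies $e^{-KT} \leq x_E/x_E(0) \leq e^{KT}$.
In terms of the fluxes $v = u x_E$, problem~\eqref{eq:problem} is linear, as noted for~\eqref{eq:storage} by \cite{WL2017}.
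Its feasible set is closed, convex and bounded in $L^2$, and contains $v = 0$.
Hence optimal solutions exist by weak compactness, and they form a convex set.

Continuous linear programs with state-independent capacities are known to have piecewise constant solutions under suitable hypotheses \citep{Pullan1995,Shindin2014}.
These results do not apply to~\eqref{eq:problem}, where the capacity is a state, but we borrow two ideas from that theory.
One is the replacement of a trajectory by a chord, as in Proposition~5.2 of \cite{Shindin2014}.
The other is the two-sided perturbation behind the description of extreme points by \cite{Anderson1983}.

For explicit solutions we use a standard verification argument with a value function that is linear in the state; see \cite{Pates2024} for related problems.
Consider pathways $i = 1,\dots,m$ that share one nutrient, with $u_i \geq 0$, $\sum_i u_i \leq 1$, and
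\begin{equation}
\label{eq:single}
\frac{d}{dt}(x_E,\ b\T x,\ x_N) = x_E \sum_i u_i\,(k_i,\ \beta_i,\ -c_i).
\end{equation}
Here $k_i \geq 0$, $\beta_i, c_i > 0$, and $x_N \geq 0$ is the only state constraint that can be violated.
For a nutrient price $p \geq 0$, let $W(s)$ solve
\begin{equation}
\label{eq:W}
\begin{gathered}
\frac{dW}{ds} = \max\{0,f_1,\dots,f_m\}, \qquad W(0) = 0, \\
f_i = \beta_i s + k_i W - p c_i.
\end{gathered}
\end{equation}

\begin{proposition}[Verification]
\label{prop:verification}
Suppose that a single entry attains the maximum in~\eqref{eq:W} for all but finitely many $s \in [0,T]$.
Let $u_p$ be the control that, at time $t = T-s$, gives the full capacity to pathway $i$ if $f_i$ is maximal, and vanishes if $0$ is maximal.
If $u_p$ yields $x_N(T) \geq 0$ and $p\,x_N(T) = 0$, then it is the unique optimal control.
\end{proposition}

\begin{pf}
Differentiate $s\,b\T x + W(s)x_E + p x_N$, with $s = T-t$, along any feasible trajectory.
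Integration gives
\begin{multline*}
\int_0^T b\T x\,dt = T b\T x_0 + W(T)x_E(0) + p x_N(0) \\
- p x_N(T) - \int_0^T x_E \Bigl(\frac{dW}{ds} - \sum_i u_i f_i\Bigr) dt.
\end{multline*}
Both subtracted terms are non-negative and vanish for $u_p$.
The last one vanishes for no other control.
\qed
\end{pf}

We also need a combinatorial notion.
A word is \emph{non-crossing} if adjacent letters differ and it has no subsequence $i,j,i,j$ with $i \neq j$.
These are the Davenport--Schinzel sequences of order two \citep{Davenport1965}, and the following facts are classical.
Every non-empty such word has a letter that occurs only once.
Indeed, if letters repeat, any letter between two equal letters at minimal distance has this property.
Deleting that letter, and merging its neighbours if they are equal, leaves a non-crossing word.
By induction, a non-crossing word on $n \geq 1$ letters has length at most $2n-1$.
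The word $1,2,\dots,n,\dots,2,1$ attains this length.

\section{Results}
\label{sec:results}

\subsection{Optimization problem and comparison solutions}

Fix an optimal solution $(x^\ast,u^\ast)$ of~\eqref{eq:problem} and write $B = b\T x^\ast$.
We use the time variable
\begin{equation*}
\theta(t) = \int_0^t x_E^\ast\,dt', \qquad \Theta = \theta(T).
\end{equation*}
The change of time is bi-Lipschitz, and we regard functions of $t$ also as functions of $\theta$.
Then $dx^\ast/d\theta = Su^\ast$.

A \emph{comparison path} is a pair $(\xi,w)$ on $[0,\Theta]$ with
\begin{equation*}
\frac{d\xi}{d\theta} = Sw, \quad w \in \Omega, \quad \xi(0) = x_0, \quad C\xi \geq h.
\end{equation*}
These paths form a convex set.
We put $\delta B = b\T\xi - B$ and $\delta E = \xi_E - x_E^\ast$.

The analysis rests on the biomass that is still to be gained per unit of enzyme, and on its integral:
\begin{equation}
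\label{eq:r}
r(t) = \frac{B(T) - B(t)}{x_E^\ast(t)}, \qquad V(t) = \int_t^T r\,dt'.
\end{equation}
The function $V$ plays the role of a costate for the enzyme.
For a pair $q = (k,\beta)$, define
\begin{equation*}
\sigma(t,q) = (T-t)\beta + V(t)k.
\end{equation*}

\begin{proposition}[Variational inequality]
\label{prop:variational}
Every comparison path satisfies
\begin{equation}
\label{eq:vi}
\int_0^\Theta \frac{\delta B + r\,\delta E}{x_E^\ast}\,d\theta
= \int_0^\Theta \sigma\bigl(t,\rho(w-u^\ast)\bigr)\,d\theta \leq 0.
\end{equation}
\end{proposition}

\begin{pf}
For small $\varepsilon > 0$, the path $\xi^\varepsilon = x^\ast + \varepsilon(\xi - x^\ast)$ has a positive enzyme component.
With $dt = d\theta/\xi_E^\varepsilon$, it becomes a feasible trajectory of duration
$T_\varepsilon = \int_0^\Theta d\theta/\xi_E^\varepsilon = T + O(\varepsilon)$.
Cut it off at $T$ if $T_\varepsilon > T$, and otherwise continue it with $u = 0$.
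Between $T$ and $T_\varepsilon$, the biomass is $B(T) + O(\varepsilon)$.
The resulting objective value is therefore
\begin{equation*}
T B(T) - \int_0^\Theta \frac{B(T) - b\T\xi^\varepsilon}{\xi_E^\varepsilon}\,d\theta + O(\varepsilon^2).
\end{equation*}
Its derivative at $\varepsilon = 0$ is the first integral in~\eqref{eq:vi}, and is non-positive by optimality.
The equality follows by integration by parts.
Indeed, $T-t$ and $V$ vanish at $\Theta$, and their $\theta$-derivatives are $-1/x_E^\ast$ and $-r/x_E^\ast$.
\qed
\end{pf}

Note that no constraint qualification is needed, and that the state constraints do not require multipliers.

\subsection{Costate dynamics}

Let $\tau_s$ be the first time at which $B$ attains its maximum on $[0,T]$.
Then $B$ is constant on $[\tau_s,T]$, since otherwise switching to $u = 0$ at $\tau_s$ would improve the objective.
Thus $r > 0$ on $[0,\tau_s)$ and $r = 0$ on $[\tau_s,T]$.
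Differentiating~\eqref{eq:r} gives
\begin{equation}
\label{eq:g}
\dot r = -g, \qquad g = \beta(u^\ast) + r\,k(u^\ast).
\end{equation}

\begin{proposition}[Convexity of the costate]
\label{prop:convex}
After a change on a null set, $g$ is right-continuous and satisfies
\begin{equation}
\label{eq:onesided}
g(\theta_1) - g(\theta_0) \leq 8KL\,(\theta_1 - \theta_0)
\end{equation}
for $\theta_0 < \theta_1$ in any half-open interval $I = [\theta_-,\theta_+)$ contained in $[0,\Theta]$, where $L = \operatorname{ess\,sup}_I |g| / \min x_E^\ast$.
Moreover, $g > 0$ for $t < \tau_s$.
Hence $r$ is strictly decreasing and $V$ is strictly convex as a function of $t \in [0,\tau_s]$.
\end{proposition}

\begin{pf}
By~\eqref{eq:g}, $L$ is a Lipschitz constant of $r$ on $I$ with respect to $\theta$.
Take $[\theta_0,\theta_1] \subset I$ of length $\ell$, and replace $u^\ast$ on this interval by its mean $\bar u$ with respect to $\theta$.
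The state then follows a chord of $x^\ast$, so we obtain a comparison path.
The functions $\delta B$ and $\delta E$ vanish outside $(\theta_0,\theta_1)$, and $|\delta E| \leq K\ell$.

Let $F(\theta) = \int_0^\theta g$, and let $\bar F$ be its affine interpolant on $[\theta_0,\theta_1]$.
The function
\begin{equation*}
\zeta = \delta B + r\,\delta E - (\bar F - F)
\end{equation*}
vanishes at both endpoints, and
\begin{equation*}
\frac{d\zeta}{d\theta} = r\,k(\bar u) - \frac1\ell \int_{\theta_0}^{\theta_1} r\,k(u^\ast)\,d\theta + \frac{dr}{d\theta}\,\delta E.
\end{equation*}
Consequently $|d\zeta/d\theta| \leq 2KL\ell$, and
\begin{equation*}
|\zeta(\theta)| \leq 4KL\,(\theta - \theta_0)(\theta_1 - \theta).
\end{equation*}
It follows that $\delta B + r\,\delta E$ is at least the amount by which the chord of $G = F - 4KL\theta^2$ exceeds $G$.

If $G$ were not concave on $I$, it would lie strictly below its chord on the whole interior of some subinterval.
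This would contradict~\eqref{eq:vi}.
So $G$ is concave.
Taking for $g$ the right derivative of $F$ gives right-continuity and~\eqref{eq:onesided}.

We next show that $g(\theta_1) > 0$ implies $g > 0$ on $[0,\theta_1]$.
Otherwise, let $\theta_0 = \sup\{\theta < \theta_1 : g(\theta) \leq 0\}$.
By~\eqref{eq:onesided}, $g(\theta_0) \leq 0$.
So $\theta_0 < \theta_1$, and $g > 0$ on $(\theta_0,\theta_1]$.
Apply~\eqref{eq:onesided} on $I = [\theta_0,\theta_0+\ell)$ with $\ell < \theta_1 - \theta_0$.
For $\gamma = \operatorname{ess\,sup}_I |g| > 0$ it gives
\begin{equation*}
\gamma \leq 8K\gamma\ell / \min x_E^\ast,
\end{equation*}
which is false for small $\ell$.

Finally, $r > 0$ before $\tau_s$ and $r(\tau_s) = 0$.
If $\tau_s > 0$, then $g$ is therefore positive at times arbitrarily close to $\tau_s$ from the left, and hence on all of $[0,\tau_s)$.
\qed
\end{pf}

For $q = (k,\beta) \neq 0$, the function $\sigma(\cdot,q)$ on $[0,\tau_s]$ is thus strictly convex if $k > 0$, strictly concave if $k < 0$, and affine and non-constant if $k = 0$.
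In particular, it takes each value at most twice.

\subsection{Optimality conditions}

Let $J(t)$ be the set of state constraints that are active at $x^\ast(t)$.
The derivative of a Lipschitz function vanishes a.e.\ on each of its level sets, so $u^\ast(t) \in \Omega_{J(t)}$ a.e.

\begin{proposition}[Exclusion of singular growth]
\label{prop:singular}
For a.e.\ $t < \tau_s$, the map $\rho$ is constant on the smallest face of $\Omega_{J(t)}$ that contains $u^\ast(t)$.
In particular, $\rho(u^\ast(t)) \in Q$.
\end{proposition}

\begin{pf}
Suppose not.
There are finitely many sets $J$ and faces.
So there are a set $J$, a face $\mathcal F$ of $\Omega_J$, and a set $A \subset (0,\theta(\tau_s))$ of positive measure, such that $J(t) = J$ and $u^\ast$ lies in the relative interior of $\mathcal F$ on $A$, while $\rho$ is not constant on $\mathcal F$.

Choose $\hat u$ parallel to $\mathcal F$ with $\rho(\hat u) \neq 0$.
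After scaling $\hat u$ and shrinking $A$, we have $u^\ast \pm \hat u \in \Omega$ on $A$.
Restricting $A$ to a neighbourhood of one of its density points, we may also assume that $A$ lies in a compact interval $I$ on which all constraints outside $J$ hold strictly.

Let $\varphi$ be bounded and measurable, zero outside $A$, and such that $\int\varphi\,d\theta = 0$.
The controls $u^\ast \pm \varepsilon\varphi\hat u$ change the state by $\pm\varepsilon\bigl(\int_0^\theta\varphi\bigr)S\hat u$.
This change vanishes outside $I$, and it does not affect the constraints in $J$, because $C_JS\hat u = 0$.
For small $\varepsilon$, both signs therefore give comparison paths.
By~\eqref{eq:vi},
\begin{equation*}
\int_A \varphi\,\sigma\bigl(t,\rho(\hat u)\bigr)\,d\theta = 0
\end{equation*}
for all such $\varphi$.
So $\sigma(\cdot,\rho(\hat u))$ is constant a.e.\ on $A$, although it takes each value at most twice.
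This is a contradiction.

Hence $\rho(u^\ast)$ is the rate pair of a vertex of $\Omega_{J(t)}$.
It is non-zero because $g > 0$.
\qed
\end{pf}

\subsection{Optimal solutions for general networks}

A \emph{growth phase} is a maximal subinterval of $[0,\tau_s]$ of positive length on which $\rho(u^\ast)$ is constant a.e.

\begin{proposition}[Uniqueness and number of phases]
\label{prop:main}
For every problem of the form~\eqref{eq:problem}, the following statements hold.
\begin{enumerate}
\item[(a)] Along every optimal solution, $[0,\tau_s]$ is divided into at most $n(n+1)/2$ growth phases, with rate pairs in $Q$. The biomass is constant after $\tau_s$.
\item[(b)] All optimal solutions have the same $\tau_s$, the same phases and rate pairs, and the same biomass trajectory.
\item[(c)] Some optimal control is constant on each phase and zero after $\tau_s$.
\item[(d)] If different modes have different rate pairs, then the optimal control is unique on $[0,\tau_s]$ and equals a mode on each phase.
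\end{enumerate}
\end{proposition}

\begin{pf}
(a) Assume $\tau_s > 0$.
For $q = (k,\beta) \in Q$, put $g_q(t) = \beta + r(t)k$.
Since $r$ is strictly decreasing, two of these functions meet at most once in $(0,\tau_s)$, and their order is reversed when they do.
Call such meeting times \emph{critical}.

The critical times divide $(0,\tau_s)$ into finitely many open intervals, on each of which the $g_q$ are strictly ordered.
By Proposition~\ref{prop:singular} and right-continuity, $g(t) = g_{q(t)}(t)$ for a unique $q(t) \in Q$ at every non-critical time, and $\rho(u^\ast(t)) = q(t)$ a.e.
Let $R(t)$ be the number of $q \in Q$ with $g_q(t) < g(t)$.

On a compact interval without critical times, the gaps between the $g_q$ have a positive lower bound.
By~\eqref{eq:onesided} and uniform continuity of the $g_q$, we get $R(t') \leq R(t)$ whenever $t' - t \geq 0$ is below a fixed threshold.
So $R$ is non-increasing between critical times.
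There are thus finitely many switches of $q(t)$, and each switch at a non-critical time lowers $R$.

Let $Z(t)$ be $R(t)$ plus the number of switches before $t$.
Initially $Z \leq n-1$, and $Z$ does not increase between critical times.
At a critical time $t_c$, let $j$ of the values $g_q(t_c)$ be equal to $g(t_c^-)$, and let $i$ of them be smaller.
Just before $t_c$ we have $i \leq R \leq i+j-1$.
By~\eqref{eq:onesided}, there are two cases.
\begin{itemize}
\item If $g(t_c) < g(t_c^-)$, then $R \leq i-1$ just after $t_c$. So $Z$ does not increase.
\item If $g(t_c) = g(t_c^-)$, then $R \leq i+j-1$ just after $t_c$. So $Z$ increases by at most $j$. An increase by $j$ would require a switch from the lowest of the $j$ functions before $t_c$ to the highest after $t_c$. These are the same function, so the increase is at most $j-1 \leq \binom j2$.
\end{itemize}
Every two of the functions meet at most once, so the total increase is at most $\binom n2$.
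Hence there are at most $n-1+\binom n2$ switches, and at most $n(n+1)/2$ phases.

(b) Let $(x^0,u^0)$ and $(x^1,u^1)$ be optimal, with times $\tau_s^0$ and $\tau_s^1$, and put $\tau = \max\{\tau_s^0,\tau_s^1\}$.
For $0 < \mu < 1$, the trajectory $x^\mu = (1-\mu)x^0 + \mu x^1$ is optimal, with the control
\begin{equation*}
u^\mu = \frac{(1-\mu)x_E^0u^0 + \mu x_E^1u^1}{(1-\mu)x_E^0 + \mu x_E^1}.
\end{equation*}
Its biomass is maximal exactly when both $b\T x^0$ and $b\T x^1$ are maximal, so its time $\tau_s$ equals $\tau$.

By Proposition~\ref{prop:singular}, for a.e.\ $t < \tau$ the pairs $\rho(u^\mu(t))$ lie in $Q$ for all rational $\mu \in (0,1)$.
If $\rho(u^0(t)) \neq \rho(u^1(t))$, these pairs would all be different, which is impossible because $Q$ is finite.
So $\rho(u^0) = \rho(u^1)$ a.e.\ on $[0,\tau]$.
The enzyme and biomass trajectories therefore agree on $[0,\tau]$, and both biomass trajectories are constant afterwards.
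This also gives $\tau_s^0 = \tau_s^1$.

(c) Replace $u^\ast$ on each phase by its mean with respect to $\theta$, and by $0$ after $\tau_s$.
The chords satisfy the state constraints.
On the growth phases the rate pairs are unchanged, and so are $x_E$, $B$ and the relation between $t$ and $\theta$.
The objective value is therefore the same.

(d) Under this hypothesis, the face in Proposition~\ref{prop:singular} is a single vertex, which is determined by its rate pair.
Now apply~(b).
\qed
\end{pf}

Note that the restriction to one enzyme pool cannot simply be dropped.
Let three enzymes $x_1,x_2,x_3$, all present initially, form a cycle in which enzyme $j$ produces enzyme $j+1$ (modulo $3$) at a rate of at most $x_j$.
Let a fourth enzyme of constant amount produce the first two at rates $w_1,w_2 \geq 0$ with $w_1+w_2 \leq 1$.
Take $b\T x = x_1+2x_2+x_3$ and unlimited nutrients.
By monotonicity, the cycle runs at full capacity.
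Up to a constant, the objective is then $\int(\lambda_1w_1+\lambda_2w_2)\,dt$, where $d\lambda_j/ds = b_j+\lambda_{j+1}$ and $\lambda_j = 0$ at $s = T-t = 0$.
The $\lambda_j$ are positive for $s > 0$, and
\begin{equation*}
\lambda_1 - \lambda_2 = -\tfrac{2}{\sqrt3}\,e^{-s/2}\sin\bigl(\tfrac{\sqrt3}{2}s\bigr).
\end{equation*}
The number of switches of the optimal control thus grows linearly with $T$.

\subsection{Optimal solutions for networks without reuse}

The \emph{phase word} of an optimal solution lists the rate pairs of its growth phases in temporal order.

\begin{proposition}[Non-crossing phases]
\label{prop:noncrossing}
In a network without reuse, the phase word is non-crossing.
In particular, if $n \geq 1$, there are at most $2n-1$ growth phases.
\end{proposition}

\begin{pf}
Each $C_j\xi$ is monotone along any path with $w \in \Omega$.
So the state constraints hold everywhere if they hold at the two endpoints.
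Exchanging the values of $u^\ast$ on two disjoint $\theta$-intervals of equal length preserves the endpoints, and therefore gives a comparison path.

Let $t$ and $\tilde t$ be interior to phases with rate pairs $q \neq \tilde q$.
Exchange intervals of length $\varepsilon$ at these times, divide~\eqref{eq:vi} by $\varepsilon$, and let $\varepsilon \to 0$.
This gives
\begin{equation*}
\sigma(t,q-\tilde q) \geq \sigma(\tilde t,q-\tilde q).
\end{equation*}
If the pairs $q,\tilde q,q,\tilde q$ occurred at times $t_1<t_2<t_3<t_4$, the values $\sigma_i = \sigma(t_i,q-\tilde q)$ would satisfy
\begin{equation*}
\sigma_1 \geq \sigma_2, \qquad \sigma_2 \leq \sigma_3, \qquad \sigma_3 \geq \sigma_4.
\end{equation*}
The first two inequalities are impossible for a strictly concave or a non-constant affine function.
The last two are impossible for a strictly convex function.
\qed
\end{pf}

No further restriction on the order of the phases exists, even with a single nutrient.

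\begin{proposition}[Realization of phase words]
\label{prop:realization}
Let a non-crossing word with $n \geq 1$ different letters be given.
Then there is a problem~\eqref{eq:problem} without reuse, with one nutrient, one storage compound and $n$ pathways, whose unique optimal control has this phase word.
Hence the bound $2n-1$ is sharp for every $n$.
\end{proposition}

\begin{pf}
Let $W_0(s) = e^{s-1}-s$ for $1 \leq s \leq 2$.
Say that affine functions $\phi_i(s,W)$ \emph{spell} a word if the functions $\phi_i(s,W_0(s))$ on $[1,2]$ have the following properties.
Their maximum is attained by a single function, except at finitely many interior points.
At those points it is attained by exactly two functions, with different derivatives.
The maximizing indices, read with increasing $s$, form the word.

We first show by induction on $n$ that every non-crossing word can be spelled.
The case $n = 1$ is trivial.
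Otherwise, delete a letter $i$ that occurs once, merge its neighbours if they are equal, and spell the shorter word.
Let $j$ and $l$ be the left and right neighbours of $i$, with $j = l$ if there is only one.

Choose $z \in [1,2]$ at the place where $i$ has to be inserted.
This is the switching point from $j$ to $l$ if $j \neq l$, an interior point of the merged interval if $i$ stands between two equal letters, and the corresponding endpoint if $i$ is first or last.
Put
\begin{gather*}
H(s,W) = W - W_0(z) - (e^{z-1}-1)(s-z), \\
\phi_i = \tfrac12(\phi_j+\phi_l) + \delta - H, \qquad \delta > 0.
\end{gather*}
Along $W_0$, the function $H$ is strictly convex and vanishes at $z$ together with its derivative.
So $\phi_i$ can be maximal only on the interval where $H \leq \delta$, which shrinks to $z$ as $\delta \to 0$.

Let $\delta$ be small.
If $j = l$, then $\phi_i$ is maximal exactly on this interval, and the new crossings are transversal.
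If $j \neq l$, then $\phi_i-\phi_j$ and $\phi_l-\phi_i$ have positive derivatives along $W_0$ on a neighbourhood of $z$ that is independent of $\delta$.
Their values at $z$ are $\delta$ and $-\delta$.
So they have simple zeros just left and just right of $z$, respectively, and $\phi_i$ is maximal between these zeros.
This completes the induction.

Now spell the reverse of the given word.
Take $T = 2$ and $p = 1/2$, and define the coefficients in~\eqref{eq:W} by
\begin{equation*}
f_i = s + W - 1 + \varepsilon\phi_i(s,W).
\end{equation*}
For small $\varepsilon > 0$, the rates $k_i$ and $\beta_i$ are close to $1$, and $c_i$ is close to $2$.
With $b_E = 1/2$ and $b_M = 1$, pathway $i$ produces storage at the positive rate $\beta_i - k_i/2$.
The pairs $(k_i,\beta_i)$ are distinct, because each $\phi_i$ is strictly maximal somewhere.

For $\varepsilon = 0$, the solution of~\eqref{eq:W} is $0$ on $[0,1]$ and $W_0$ on $[1,2]$.
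By Gronwall's inequality and the equation itself, the solution $W_\varepsilon$ converges to it in $C^1[0,2]$ as $\varepsilon \to 0$.
Along $W_\varepsilon$, the function $\max_i f_i$ is strictly increasing, and its zero tends to $1$.
Strict maxima and transversal crossings persist under $C^1$-small perturbations.
So, for small $\varepsilon$, the maximizers after this zero form the reversed word, and $u_p$ runs through the given word before it vanishes.

Finally, set $x_E(0) = 1$ and $x_M(0) = 0$, and let $x_N(0)$ be the amount that $u_p$ consumes.
Proposition~\ref{prop:verification} completes the proof.
\qed
\end{pf}

\subsection{Optimal storage on short horizons}

We now solve the problem for the storage network~\eqref{eq:storage}.
From here on, time is measured in units of $1/k_E$, so $T$ stands for $k_ET$.
The remaining parameters are
\begin{equation*}
\kappa = \frac{b_Mk_M}{b_Ek_E}, \qquad \alpha = \frac{a_M}{a_E}, \qquad \eta = \frac{x_N(0)}{a_Eb_Ex_E(0)}.
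\end{equation*}
They are the relative speed of storage, its relative nutrient cost, and the nutrient supply.

Measure enzyme, biomass and nutrient in units of $x_E(0)$, $b_Ex_E(0)$ and $a_Eb_Ex_E(0)$.
The network then has the form~\eqref{eq:single}, with $x_N(0) = \eta$ and
\begin{equation*}
f_{\ph{E}} = s + W - p, \qquad f_{\ph{L}} = \kappa(s - \alpha p).
\end{equation*}
We use the abbreviations
\begin{gather*}
\chi(z) = \frac\kappa2 z^2 - (\kappa-1)z, \qquad \psi(y) = y - \frac{e^y-1}{\kappa}, \\
D = \max\{0,\ 2-2/\kappa\}.
\end{gather*}

Both $f_{\ph{E}}$ and $f_{\ph{L}}$ increase strictly along the solution of~\eqref{eq:W}.
Hence $W = 0$ up to $s_0 = p\min\{1,\alpha\}$.
After $s_0$, both $W$ and $\Delta = f_{\ph{E}}-f_{\ph{L}}$ are strictly convex.
So ties occur at finitely many points, and $\ph{L}$ is selected on at most one interval.
For $s > s_0$ there are two cases.

\emph{Case I: $p = 0$ or $\alpha \leq 1$.}
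As long as $\ph{L}$ is selected, we have $W = \kappa z^2/2$ with $z = s-s_0$, and
\begin{equation*}
\Delta = \chi(z) - (1-\alpha)p.
\end{equation*}
So $\ph{L}$ is selected up to the largest root $z \geq 0$ of $\chi(z) = (1-\alpha)p$, and $\ph{E}$ afterwards.
If $(1-\alpha)p = 0$, this root is $D$.

\emph{Case II: $p > 0$ and $\alpha > 1$.}
Here $\ph{E}$ is selected first.
With $y = s-p$, we have $W = e^y-1-y$ and
\begin{equation*}
\Delta = \kappa\bigl((\alpha-1)p - \psi(y)\bigr).
\end{equation*}
The function $\psi$ is strictly concave, vanishes at $0$, and is maximal at $\ln\kappa$.
So $\ph{E}$ is selected for all $s > p$, unless $\kappa > 1$ and
\begin{equation}
\label{eq:entry}
\psi(y) = (\alpha-1)p \quad \textnormal{for some } y \in (0,\ln\kappa).
\end{equation}
If~\eqref{eq:entry} holds, $\ph{L}$ takes over at $s = p+y$.
With $z = s-p-y$, we then have $f_{\ph{L}} = e^y-1+\kappa z$, and integration gives
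\begin{equation*}
\Delta = z\,\bigl(e^y - \kappa + \kappa z/2\bigr).
\end{equation*}
So $\ph{L}$ lasts for $2(1-e^y/\kappa)$, and $\ph{E}$ is selected afterwards.

In both cases, $u_p$ is obtained by cutting this sequence off at $s = T$ and reversing it.
The control $u_0$ consumes the amount $\alpha\kappa T$ if $T \leq D$, and $e^{T-D}(1+\alpha\kappa D)-1$ otherwise.
This amount increases strictly with $T$ and equals $\eta$ at
\begin{equation}
\label{eq:T0}
T_0 =
\begin{cases}
\dfrac{\eta}{\alpha\kappa} & \textnormal{if } \eta \leq \alpha\kappa D, \\[2ex]
D + \ln\dfrac{1+\eta}{1+\alpha\kappa D} & \textnormal{otherwise.}
\end{cases}
\end{equation}

\begin{proposition}[Growth without a stationary phase]
\label{prop:short}
For $T \leq T_0$, the optimal control is unique.
It is $\ph{E}$ if $\kappa \leq 1$, and $\ph{L}$ if $\kappa > 1$ and $T \leq D$.
Otherwise it is $\ph{EL}$, with a linear phase of length $D$.
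\end{proposition}

\begin{pf}
Apply Proposition~\ref{prop:verification} with $p = 0$, using Case~I.
\qed
\end{pf}

These are the three short-horizon solutions of \cite{WL2017}.
Only their uniqueness and the boundary cases are added here.

\subsection{Optimal storage on long horizons}

Consider successive phases $\ph{E},\ph{L},\ph{E},\ph{S}$ of lengths $d_1,\dots,d_4$, some of which may be zero.
They fill the horizon and exhaust the nutrient exactly when
\begin{equation}
\label{eq:balance}
\sum_{i=1}^4 d_i = T, \qquad e^{d_1}\bigl(e^{d_3}+\alpha\kappa d_2\bigr) = 1+\eta.
\end{equation}
Purely exponential growth exhausts the nutrient after the time $\tau_E = \ln(1+\eta)$, and purely linear growth after $\tau_L = \eta/(\alpha\kappa)$.
For $\alpha > 1$ and $\kappa > 1$, define
\begin{gather*}
\Phi(y) = \frac{1+\eta-e^y}{\alpha\kappa} + y + \frac{\psi(y)}{\alpha-1}, \qquad
Y = \frac{2\alpha\kappa-1-\eta}{2\alpha-1}, \\
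T_1 =
\begin{cases}
\Phi\bigl(\min\{\tau_E,\ln Y\}\bigr) & \textnormal{if } Y > 1, \\
T_0 & \textnormal{otherwise,}
\end{cases} \\
T_2 = \tau_E + \frac{\psi(\min\{\tau_E,\ln\kappa\})}{\alpha-1}.
\end{gather*}

\begin{proposition}[Growth with nutrient depletion]
\label{prop:long}
For $T > T_0$, the optimal control is unique, exhausts the nutrient, and has the following form.
\begin{enumerate}
\item[(a)] If $\alpha \geq 1$ and $\kappa \leq 1$, it is $\ph{ES}$.
\item[(b)] If $\alpha < 1$, or if $\alpha = 1$ and $\kappa > 1$, it is $\ph{LS}$ when
\begin{equation}
\label{eq:LS}
\chi(\tau_L) \leq (1/\alpha-1)(T-\tau_L),
\end{equation}
and $\ph{ELS}$ otherwise.
\item[(c)] If $\alpha > 1$ and $\kappa > 1$, it is
\begin{equation*}
\begin{aligned}
&\ph{LES} && \textnormal{when } T \leq T_1 \textnormal{ and } T < T_2, \\
&\ph{ELES} && \textnormal{when } T_1 < T < T_2, \\
&\ph{ES} && \textnormal{when } T \geq T_2.
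\end{aligned}
\end{equation*}
Here $T_0 < T_2$ always holds, and $T_1 < T_2$ holds if and only if $1+\eta > \kappa$.
\end{enumerate}
The lengths of the phases that are present form the unique positive solution of~\eqref{eq:balance} together with
\begin{equation*}
\begin{aligned}
\ph{ELS}:&\quad \chi(d_2) = (1/\alpha-1)d_4, \\
\ph{LES}:&\quad \psi(d_3) = (\alpha-1)d_4, \quad d_3 < \ln\kappa, \\
\ph{ELES}:&\quad \psi(d_3) = (\alpha-1)d_4, \quad d_2 = 2(1-e^{d_3}/\kappa).
\end{aligned}
\end{equation*}
\end{proposition}

\begin{pf}
The solution of~\eqref{eq:W} depends continuously on $p$, and for each $p$ there are only finitely many ties.
By dominated convergence, $u_p$ is continuous in $p$ with values in $L^1$, and so its consumption is continuous in $p$.
The consumption exceeds $\eta$ for $p = 0$ and vanishes for large $p$.
Hence it equals $\eta$ for some $p > 0$, and this $u_p$ is the unique optimal control by Proposition~\ref{prop:verification}.
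Its stationary phase has length $d_4 = p\min\{1,\alpha\}$.
Thus a pattern is optimal if and only if some $u_p$ with $p > 0$ has this pattern and satisfies~\eqref{eq:balance}.

(a) In Cases~I and~II, $\ph{L}$ is never selected for these parameters.

(b) Case~I applies, and its root is positive.
The pattern is therefore $\ph{LS}$ or $\ph{ELS}$.
It is $\ph{LS}$ exactly when $T > \tau_L$ and $\tau_L$ does not exceed the root that belongs to $p = (T-\tau_L)/\alpha$.
Since $\chi$ is convex and $\chi(0) = 0$, the latter condition is~\eqref{eq:LS}.

The condition $T > \tau_L$ follows from~\eqref{eq:LS} and $T > T_0$.
Indeed, if $\tau_L \leq D$, then $T_0 = \tau_L$.
If $\tau_L > D$, then $\chi(\tau_L) > 0$, so~\eqref{eq:LS} forces $T > \tau_L$.

(c) Case~II leaves the patterns $\ph{ES}$, $\ph{LES}$ and $\ph{ELES}$.
The pattern $\ph{ES}$ occurs exactly when $p = T-\tau_E$ is positive and $\psi \leq (\alpha-1)p$ on $[0,\tau_E]$.
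This is equivalent to $T \geq T_2$.
The optimal control at $T = T_2$ thus has a stationary phase, so $T_2 > T_0$ by Proposition~\ref{prop:short}.

For $\ph{LES}$, put $y = d_3$.
Equations~\eqref{eq:entry} and~\eqref{eq:balance} give
\begin{equation*}
d_4 = \frac{\psi(y)}{\alpha-1}, \qquad d_2 = \frac{1+\eta-e^y}{\alpha\kappa}, \qquad T = \Phi(y).
\end{equation*}
The remaining requirements are $y > 0$ and $0 < d_2 \leq 2(1-e^y/\kappa)$.
They imply $y < \ln\kappa$ and are equivalent to
\begin{equation}
\label{eq:range}
0 < y < \tau_E, \qquad e^y \leq Y.
\end{equation}
If $Y \leq 1$, there is no such $y$, and $T_1 = T_0 < T_2$.
In this case $\eta \geq 2\alpha(\kappa-1)$, so $1+\eta > \kappa$.

If $Y > 1$, then $\eta < 2\alpha(\kappa-1) = \alpha\kappa D$, and so $\Phi(0) = T_0$.
The function $\Phi$ is strictly increasing on $[0,\ln\kappa]$, because there
\begin{equation*}
\frac{d\Phi}{dy} = 1 - \frac{e^y}{\alpha\kappa} + \frac{1-e^y/\kappa}{\alpha-1} > 0.
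\end{equation*}
Moreover, $Y-\kappa = (\kappa-1-\eta)/(2\alpha-1)$.
This leaves two possibilities.
\begin{itemize}
\item If $1+\eta \leq \kappa$, the range~\eqref{eq:range} is $(0,\tau_E)$, and $T_1 = \Phi(\tau_E) = T_2$. So $\ph{LES}$ is optimal exactly for $T_0 < T < T_2$.
\item If $1+\eta > \kappa$, the range is $(0,\ln Y]$. So $\ph{LES}$ is optimal exactly for $T_0 < T \leq T_1$. Uniqueness of the optimal control at $T = T_1$ gives $T_1 < T_2$.
\end{itemize}
For all remaining horizons, the pattern must be $\ph{ELES}$.

The equations for the phase lengths were derived in Cases~I and~II.
For $\ph{ELS}$ and $\ph{ELES}$, every positive solution describes a control $u_p$ that consumes $\eta$, so the solution is unique.
For $\ph{LES}$, uniqueness follows from the monotonicity of $\Phi$.
\qed
\end{pf}

The condition $T \geq T_2$ is the exact, elementary form of the criterion for $\ph{ES}$, for which \cite{WL2017} had a sufficient condition and a numerical test.
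The balance~\eqref{eq:balance} also restores factors that are missing from the linear-phase consumption in their Propositions~3 and~6.

As an example of a new pattern, take $\kappa = 4$, $\alpha = 2$ and $\eta = 19$.
Then $T_1 = T_0 \approx 1.93$ and $T_2 \approx 3.63$.
For $T = 3\ln2+3/4$, the optimal control is $\ph{ELES}$, with
\begin{equation*}
(d_1,d_2,d_3,d_4) = (\ln2,\ 1,\ \ln2,\ \ln2-1/4).
\end{equation*}
The cell doubles its enzyme, stores for one time unit, and doubles its enzyme again.

\section{Conclusions}
\label{sec:conclusions}

With one enzyme pool, maximizing the biomass integral determines a unique growth curve made of boundedly many exponential and linear phases.
The reason is that the biomass still to be gained per unit of enzyme decreases strictly during growth, regardless of which state constraints are active.
Without reuse of products, a mode may return after an interruption, but two modes can never occur in the order $i,j,i,j$, and this is the only restriction.

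For the storage network, the optimal solution is now known for all parameter values.
If the two nutrient costs differ and $T > T_0$, the last growth phase always uses the cheaper pathway, as \cite{WL2017} suggested.
The phases before it also depend on speed.
Fast but expensive storage can be optimal at the start or in the middle of the growth period.

Some questions remain.
The general bound $n(n+1)/2$ is attained for $n \leq 2$, but we do not know whether it is sharp for larger $n$.
Compulsory maintenance and enzyme decay are not covered, since the proofs use $0 \in \Omega$.
With four enzyme pools, no bound that is independent of the horizon exists, and we have not settled the cases of two and three pools.

\end{document}
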